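\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\rate}{\operatorname{rate}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{How much does memory help?\\ Sharp rates for multi-step proximal point methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a $\tau$-step proximal point method with step size $\alpha$ can minimize a $\mu$-strongly convex function. Huang and Sun proved the rate $(1+\alpha\mu)^{-1/\tau}$ per iteration. We construct explicit coefficients with a rate below $1-\cos(\frac{\pi}{2\tau})\sqrt q$, where $q=\alpha\mu/(1+\alpha\mu)$, for every step size and without smoothness. We then show, for every $\tau\ge2$, that no choice of coefficients improves the constant $\cos(\frac{\pi}{2\tau})$. The same coefficients are asymptotically optimal for large steps and for long memory, and they tolerate relative errors of order $\sqrt q$ in the proximal step.
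\end{abstract}

\section{Introduction}
Our subject is the problem
\[
\min_{x\in\mathbb R^d}\;F(x),
\]
where $F$ is closed, proper and $\mu$-strongly convex, with minimizer $x^*$. Starting from points $x_{1-\tau},\dots,x_0$, a $\tau$-step proximal point method computes
\begin{equation}\label{eq:main}
\tilde x_k=\sum_{j=1}^{\tau}a_jx_{k-j},\qquad x_k=\prox_{\alpha F}(\tilde x_k),\qquad k\ge1,
\end{equation}
with real coefficients that sum to one. This is the family of Huang and Sun \cite{HS22,HS25}, whose $\xi_{\tau+1-j}$ is our $a_j$. The strongly convex part of their main theorem \cite[Theorem 3]{HS22} gives a contraction by $1/(1+\alpha\mu)$ once every $\tau$ iterations. Its proof uses $a_j\ge0$, and for signed coefficients the factor grows to $\sum_j|a_j|/(1+\alpha\mu)$. These guarantees get worse as memory is added.

Huang and Sun raise two questions: which coefficients are best for a given $\tau$, and whether a larger $\tau$ always helps. They propose the backward differentiation formulas (BDF), which minimize the truncation error along the gradient flow.

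We study both questions through the worst-case rate. For the first, we give coefficients in closed form, up to one scalar equation, and prove that they are asymptotically optimal in each of the limits $\alpha\mu\to0$, $\alpha\mu\to\infty$ and $\tau\to\infty$. For the second, we find that the best rate of any method \eqref{eq:main} is
\[
1-\cos\Big(\frac{\pi}{2\tau}\Big)\sqrt{\alpha\mu}+o(\sqrt{\alpha\mu})\qquad(\alpha\mu\to0).
\]
So on ill-conditioned problems every additional iterate gives a strict gain. By contrast, nonnegative coefficients and BDF coefficients cannot do better than $1-O(\alpha\mu)$.

\subsection{Related Work}
\paragraph{Accelerated proximal and gradient methods}
Acceleration of the proximal point method (PPM) goes back to G\"uler \cite{Guler}. For $\tau=2$, \eqref{eq:main} is Nesterov's constant momentum method applied to the Moreau envelope of $F$, whose inverse condition number is $q=\alpha\mu/(1+\alpha\mu)$. Dobson, Sanz-Serna and Zygalakis \cite{DSZ} tune that method to a rate of about $1-\sqrt{q/2}$, which is our constant for $\tau=2$. Exact rates of two-step methods are the subject of \cite{PS,Her}, and we claim no novelty for the small-step constant at $\tau=2$.

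Methods that also reuse past \emph{query} points, such as triple momentum \cite{TMM} and its proximal relatives \cite{BTB,UTDT}, attain the rate $1-\sqrt q$. By \cite{DT} this is the limit for all deterministic first-order methods, so we do not beat them. They are not of the form \eqref{eq:main}. We show that no member of \eqref{eq:main} attains their rate, and we compute the leading term of the gap.

\paragraph{Methods with longer memory}
Drummond and Duncan \cite{DD} add past iterates to Nesterov's method and use restarts to make up for a loss of robustness. Sarlette \cite{Sar} shows that memory beyond two steps does not further accelerate symmetric linear iterations when only spectral bounds are known. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} treat finite-memory discretizations of a fixed heavy-ball flow. We know of no earlier determination of the best rate in \eqref{eq:main}, even asymptotically, for any $\tau\ge3$.

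\paragraph{Multiplier techniques}
Our upper bound uses the weighted off-by-one inequality of Lessard, Recht and Packard \cite{LRP}. Algorithm design by positive real interpolation appears in \cite{WCJG}. Our lower bound uses Zames--Falb multipliers \cite{ZF} in the exponentially weighted form of \cite{Free,MSE}. The idea of turning the absence of a multiplier into a bad instance in high dimension is due to Kharitenko and Scherer \cite{KS}. Tests at roots of unity appear in \cite{ZCH,GTD}. We also use the Wiener--Hopf factorization of random walk theory \cite{Feller} and an inequality of Fej\'er \cite{Fejer}. What we add is the treatment of the constraint on $\tau$, in both bounds.

\subsection{Contributions}
\begin{itemize}
\item We construct $\tau$-step methods whose guaranteed rate $\rho_\tau$ decreases strictly with $\tau$, starting from the PPM rate $\rho_1=1/(1+\alpha\mu)$ (Theorem~\ref{th:exact}).
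\item We prove lower bounds over all real coefficient vectors, and they match $\rho_\tau$ in three asymptotic regimes (Theorem~\ref{th:lower}).
\item For fixed $\tau$ and small $\alpha\mu$, we raise the admissible relative error in the proximal step from order $\alpha\mu$ to order $\sqrt{\alpha\mu}$ (Theorem~\ref{th:approx}).
\end{itemize}

\section{Preliminary}
\subsection{Function conditions}
Throughout, $\mu>0$ and $F-\frac\mu2\|\cdot\|^2$ is closed, proper and convex. We write $\prox_{\alpha F}(x)$ for the minimizer of $F+\frac1{2\alpha}\|\cdot-x\|^2$, and set
\[
\eps=\alpha\mu,\qquad q=\frac{\eps}{1+\eps},\qquad C_0=\max_{1-\tau\le j\le0}\|x_j-x^*\|.
\]
The method commutes with translations, so in proofs we take $x^*=0$ and $F(0)=0$. Then $\psi=\frac{\alpha}{1+\eps}(F-\frac\mu2\|\cdot\|^2)$ is closed and convex with $\psi\ge0=\psi(0)$, and every such $\psi$ comes from an admissible $F$. The optimality condition for a proximal step is
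\begin{equation}\label{eq:opt}
y=\prox_{\alpha F}(\tilde x)\iff(1-q)\tilde x-y\in\partial\psi(y).
\end{equation}

\subsection{Worst-case rates}
\begin{definition}
Fix $\alpha,\mu$ and $a=(a_1,\dots,a_\tau)$. Let $W_k$ be the least constant for which \eqref{eq:main} satisfies $\|x_k-x^*\|\le W_kC_0$ for all dimensions, all admissible $F$ and all starting points. We define
\[
\rate(a)=\limsup_{k\to\infty}W_k^{1/k},\qquad
\rho_\tau^*=\inf\Big\{\rate(a):a\in\mathbb R^\tau,\ \sum_ja_j=1\Big\}.
\]
\end{definition}

\begin{definition}
For $0<\rho<1$, the \emph{symbol of $a$ at $\rho$} is
\begin{equation}\label{eq:symbol}
A(w)=\sum_{j=0}^\tau A_jw^j=1-(1-q)\sum_{j=1}^\tau a_j\rho^{-j}w^j.
\end{equation}
\end{definition}
The symbols are exactly the real polynomials of degree at most $\tau$ with $A(0)=1$ and $A(\rho)=q$. As in \eqref{eq:symbol}, we write $P_j$ for the coefficient of $w^j$ in a power series $P$.

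\section{Accelerated methods}\label{sec:design}
\paragraph{The target rate}
For $0<\rho<1$, let $\phi_\tau(\rho)\in(0,\pi)$ be the unique solution of
\begin{equation}\label{eq:phi}
\chi(\phi):=\tau\phi+4\arctan\Big(\frac{1-\rho}{1+\rho}\tan\frac\phi2\Big)=\pi.
\end{equation}
Let $\rho_\tau$ be the smallest root in $(0,1)$ of
\begin{equation}\label{eq:rho}
g(\rho)=\cos\phi_\tau(\rho),\qquad\text{where}\quad
g(\rho)=\frac1{2\rho}\Big(\frac{(1-\rho^2)^2}{q}-1-\rho^2\Big).
\end{equation}

\begin{lemma}\label{le:rho}
We have $\frac\pi{\tau+2}<\phi_\tau(\rho)<\frac\pi\tau$. The roots $\rho_\tau$ exist, and
\[
\frac1{1+\eps}=\rho_1>\rho_2>\rho_3>\cdots,\qquad \rho_\tau<1-\cos\Big(\frac\pi{2\tau}\Big)\sqrt q.
\]
\end{lemma}

\paragraph{The coefficients}
With $\rho=\rho_\tau$ and $\phi=\phi_\tau(\rho)$, put
\begin{gather*}
\ell=1+2\rho\cos\phi+\rho^2,\qquad \lambda=\frac{4\sin^2\phi}{\tau\ell+2(1-\rho^2)},\\
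Q(w)=1+2w\cos\phi+w^2,\qquad \Theta(w)=(-w)^\tau\Big(\frac{w-\rho}{1-\rho w}\Big)^2,
\end{gather*}
and define
\begin{equation}\label{eq:design}
\begin{gathered}
P(w)=\frac{1-w^2}{Q(w)}+\lambda\,\frac{w(w-\rho)(1-\rho w)(1+\Theta(w))}{Q(w)^2},\\
A(w)=(1-\rho w)P(w),\qquad a_j=-(1+\eps)\rho^jA_j\quad(1\le j\le\tau).
\end{gathered}
\end{equation}

\begin{lemma}\label{le:design}
Let $\tau\ge2$. The function $A$ in \eqref{eq:design} is a real polynomial of degree at most $\tau$ with $A(0)=1$ and $A(\rho)=q$, so that $\sum_ja_j=1$. Moreover $\lambda\ge\tau^{-3}$, and
\[
\re P(w)=\tfrac\lambda2|H(w)|^2\qquad(|w|=1)
\]
for a function $H$ that is analytic on the closed unit disc and has $H(0)=1$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:design}. The coefficients are computed once, so an iteration costs the same as a BDF iteration. Table~\ref{tab} illustrates them.

\begin{table}[ht]
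\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccc|c}
$\tau$&$a_1$&$a_2$&$a_3$&$a_4$&$(1-\rho_\tau)/\sqrt\eps$\\\hline
2&$2$&$-1$&&&0.707\\
3&$\frac73$&$-\frac53$&$\frac13$&&0.866\\
4&$\frac{6+3\sqrt2}4$&$-\frac{2+5\sqrt2}4$&$\frac{2+\sqrt2}4$&$-\frac{2-\sqrt2}4$&0.924
\end{tabular}
\caption{Limits as $\eps\to0$. For a given $\eps>0$ the method uses \eqref{eq:design}, not these limits.}
\label{tab}
\end{table}

\section{Analysis over strongly convex problems}
\subsection{Quadratic Analysis}
One quadratic shows why new coefficients are needed. For $F(x)=\frac\mu2x^2$ on $\mathbb R$, the sequence $x_k=r^k$ solves \eqref{eq:main} whenever
\begin{equation}\label{eq:char}
\sum_ja_jr^{-j}=1+\eps.
\end{equation}

\begin{proposition}
If all $a_j\ge0$, then $\rate(a)$ is the positive root $r$ of \eqref{eq:char}, and $(1+\eps)^{-1}\le r\le(1+\eps)^{-1/\tau}$.
\end{proposition}
\begin{proof}
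The quadratic gives $\rate(a)\ge r$. The proximal map is $(1+\eps)^{-1}$-Lipschitz, so $\|x_k\|\le(1+\eps)^{-1}\sum_ja_j\|x_{k-j}\|$, and induction gives $\|x_k\|\le C_0r^k$. Finally, $r<1$ implies $r^{-1}\le\sum_ja_jr^{-j}\le r^{-\tau}$.
\end{proof}
Nonnegative coefficients therefore never beat PPM. Next let $a$ be independent of $\eps$ with $\sum_jja_j\ne0$, as for BDF. By the implicit function theorem, \eqref{eq:char} has a root $1+O(\eps)$, and so $\rate(a)\ge1-O(\eps)$.

\subsection{Convergence Result for the General Case}
\begin{theorem}\label{th:exact}
Let $\tau\ge2$ and $\alpha>0$. With the coefficients \eqref{eq:design}, the method \eqref{eq:main} satisfies, for all $k\ge1$,
\[
\|x_k-x^*\|\le\frac{8\tau^5}{1-\rho_\tau}\,C_0\,\rho_\tau^k,\qquad
\rho_\tau<\min\Big\{\frac1{1+\alpha\mu},\ 1-\cos\Big(\frac\pi{2\tau}\Big)\sqrt q\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
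\end{proof}

We next compare $\rho_\tau$ with the best rate $\rho_\tau^*$ over all coefficients, which may have either sign and may depend on $\alpha$ and $\mu$. The sign $\sim$ means that the ratio tends to one.

\begin{theorem}\label{th:lower}
For all $\tau\ge2$ and $\eps>0$ we have $1-\sqrt q<\rho_\tau^*\le\rho_\tau$. The following hold both for $\rho=\rho_\tau^*$ and for $\rho=\rho_\tau$.
\begin{itemize}
\item (Small steps.) For fixed $\tau$ and $\eps\to0$,
\[
1-\rho\sim\cos\Big(\frac\pi{2\tau}\Big)\sqrt\eps.
\]
\item (Large steps.) For fixed $\tau$ and $\eps\to\infty$,
\[
\rho\sim\frac1{2\eps\cos\frac{\pi}{\tau+2}}.
\]
\item (Long memory.) For fixed $\eps$ and $\tau\to\infty$,
\[
\rho-(1-\sqrt q)\sim\frac{\pi^2\sqrt q\,(1-\sqrt q)}{2(2-\sqrt q)^2}\cdot\frac1{\tau^2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:necessary} and~\ref{app:lower}.
\end{proof}

In particular, for each $\tau$ we have $\rho_{\tau+1}<\rho_\tau^*$ when $\eps$ is small enough or large enough. Our $(\tau+1)$-step method then beats every $\tau$-step method. The same conclusions hold for Nesterov's method with longer memory.

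\begin{corollary}
Let $0<\mu_0<L$. Theorems~\ref{th:exact} and~\ref{th:lower} hold for the iteration $x_k=\tilde x_k-\frac1L\nabla f(\tilde x_k)$ over $L$-smooth, $\mu_0$-strongly convex functions $f$, with $q=\mu_0/L$ and $\eps=q/(1-q)$.
\end{corollary}
\begin{proof}
Take $\alpha=1/L$ and $1/\mu=1/\mu_0-1/L$. The relation $f^*=F^*+\frac\alpha2\|\cdot\|^2$ between convex conjugates is a bijection between these $f$ and the admissible $F$. It makes $f$ the Moreau envelope of $F$, so $x-\alpha\nabla f(x)=\prox_{\alpha F}(x)$.
\end{proof}

We finish with approximate proximal steps, under the error model of \cite{HS22}.

\begin{assumption}[$\gamma$-contractive]\label{as:gamma}
For each $k\ge1$, the point $x_k$ satisfies
$\|x_k-\prox_{\alpha F}(\tilde x_k)\|\le\gamma\|\tilde x_k-\prox_{\alpha F}(\tilde x_k)\|$.
\end{assumption}

\begin{theorem}\label{th:approx}
Let $\tau\ge2$ and use the coefficients \eqref{eq:design}. Under Assumption~\ref{as:gamma}, for all $k\ge1$,
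\[
\|x_k-x^*\|\le\frac{8\tau^5}{1-\rho_\tau}\,C_0\,(\rho_\tau+73\tau^6\gamma)^k.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}
The factor $\gamma+\frac{1+\gamma}{1+\eps}$ of \cite[Theorem 4]{HS22} is below one only if $\gamma<\eps/(2+\eps)$. Here, for fixed $\tau$, the rate stays accelerated when $\gamma$ is a small multiple of $\sqrt q$. We have not tried to optimize the powers of $\tau$.

\section{Conclusion and Future Work}
On ill-conditioned problems, a memory of $\tau$ proximal outputs buys exactly the fraction $\cos(\frac\pi{2\tau})$ of the optimal acceleration. The coefficients that achieve this come from a positivity condition on the unit circle, and the order of the truncation error plays no role. We have not determined $\rho_\tau^*$ exactly at fixed $\tau$ and $\eps$. Our coefficients require a lower bound on $\mu$, and our hard instances have dimension growing with the number of iterations. The cases $\mu\le0$ of \cite{HS22} are not treated here.

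\appendix
\section{CONVERGENCE PROOFS}

\subsection{The coefficients}\label{app:design}
Equation \eqref{eq:rho} is equivalent to
\begin{equation}\label{eq:qell}
q=\frac{(1-\rho^2)^2}{\ell},\qquad
\ell=1+2\rho\cos\phi+\rho^2=(1+\rho)^2\cos^2\tfrac\phi2+(1-\rho)^2\sin^2\tfrac\phi2,
\end{equation}
with $\phi=\phi_\tau(\rho)$. For $|t|<\pi$ we also have
\begin{equation}\label{eq:theta}
\Theta(-e^{it})=e^{i\tau t}\Big(\frac{e^{it/2}+\rho e^{-it/2}}{e^{-it/2}+\rho e^{it/2}}\Big)^2=e^{i\chi(t)},
\end{equation}
so $1+\Theta$ vanishes at the two roots $-e^{\pm i\phi}$ of $Q$.

\begin{proof}[Proof of Lemma~\ref{le:rho}]
On $(0,\pi)$ the function $\chi$ is strictly increasing, and $\tau t<\chi(t)<(\tau+2)t$. This gives the bounds on $\phi_\tau(\rho)$, which is continuous in $\rho$ and strictly decreasing in $\tau$.

For $\tau=1$ and $z=-w$,
\[
(1+\rho z)^2(1+\Theta)=(1+z)\big(1-(1-2\rho-\rho^2)z+z^2\big).
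\]
Thus $2\cos\phi_1=1-2\rho-\rho^2$ and $\ell=(1+\rho)^2(1-\rho)$, and \eqref{eq:qell} reads $q=1-\rho$. So $\rho_1=1/(1+\eps)$. If $\rho_\tau$ exists, then $g-\cos\phi_{\tau+1}$ is negative at $\rho_\tau$ and tends to $+\infty$ as $\rho\downarrow0$. It therefore has a smallest root $\rho_{\tau+1}<\rho_\tau$. Finally, \eqref{eq:qell} gives $1-\rho_\tau\ge\cos(\phi/2)\sqrt q$, and $\phi<\pi/\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:design}]
For $w=-e^{it}$ we have $Q(w)=2e^{it}(\cos t-\cos\phi)$, and hence
\begin{equation}\label{eq:Pcircle}
P(w)=\frac{-i\sin t}{\cos t-\cos\phi}+\lambda\,\frac{|1-\rho w|^2}{|Q(w)|^2}\,(1+\Theta(w)).
\end{equation}
Let $t\to\phi$. The first term is $i/(t-\phi)+O(1)$. By \eqref{eq:theta} and $\chi'(\phi)=\tau+2(1-\rho^2)/\ell$, the second is
\[
\frac{-i\lambda\ell\chi'(\phi)}{4\sin^2\phi\,(t-\phi)}+O(1)=\frac{-i}{t-\phi}+O(1).
\]
So the real rational function $P$ has no pole at $-e^{i\phi}$, and none at its conjugate. Since $(1-\rho w)^2(1+\Theta)$ is a polynomial, $A$ has no finite poles. It is $O(|w|^\tau)$ at infinity, so it is a polynomial of degree at most $\tau$. The second term of $P$ in \eqref{eq:design} vanishes at $0$ and at $\rho$, which gives $A(0)=1$ and $A(\rho)=(1-\rho^2)^2/\ell=q$.

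On the circle $|\Theta|=1$, so $\re(1+\Theta)=\frac12|1+\Theta|^2$. By \eqref{eq:Pcircle} we may take $H=(1-\rho w)(1+\Theta)/Q$. Lastly, for $\tau\ge2$ we have $\sin\phi\ge\frac2{\tau+2}\ge\frac1\tau$ and $\tau\ell+2(1-\rho^2)\le\tau\big((1+\rho)^2+1-\rho^2\big)\le4\tau$. Hence $\lambda\ge\tau^{-3}$.
\end{proof}

\subsection{Upper bounds}\label{app:upper}
\begin{proof}[Proof of Theorems~\ref{th:exact} and~\ref{th:approx}]
Theorem~\ref{th:exact} is the case $\gamma=0$ together with Lemma~\ref{le:rho}. Write $\rho=\rho_\tau$. Put $y_k=\prox_{\alpha F}(\tilde x_k)$ for $k\ge1$ and $y_k=0$ for $k\le0$. For $k\ge1$ let $s_k=(1-q)\tilde x_k-y_k\in\partial\psi(y_k)$. Define
\[
Y_k=\rho^{-k}y_k,\qquad S_k=\rho^{-k}s_k,\qquad Z_k=Y_k-\rho Y_{k-1},\qquad Z_k^*=\max_{i\le k}\|Z_i\|,
\]
and, for $k\ge1-\tau$,
\[
E_k=\rho^{-k}(x_k-y_k),\qquad B_k=\sum_{i=1-\tau}^k\|E_i\|.
\]
The starting points are thus treated as errors, and $B_0\le\tau C_0$. By \eqref{eq:symbol} and $A=(1-\rho w)P$, the definition of $s_k$ becomes
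\begin{equation}\label{eq:loop}
\sum_{j\ge0}P_jZ_{k-j}+S_k=f_k,\qquad f_k:=-\sum_{j=1}^\tau A_jE_{k-j}.
\end{equation}
Since $P_0=1$ and $\re P\ge0$ on the circle, we have $|P_j|\le2$. Hence $|A_j|\le4$. As $(1+\eps)\rho\le1$, also $|a_j|\le4\rho^{j-1}$.

\emph{Energy estimate.} Convexity and $\psi(0)=0$ give
\[
\langle s_k,y_k-\rho^2y_{k-1}\rangle\ge\psi(y_k)-\psi(\rho^2y_{k-1})\ge\psi(y_k)-\rho^2\psi(y_{k-1}).
\]
Multiplying by $\rho^{-2k}$ and summing, we get $\sum_{k=1}^n\langle S_k,Z_k\rangle\ge\rho^{-2n}\psi(y_n)\ge0$. Next let $G(w)=\sum_{k=1}^nZ_kw^{n-k}$. Parseval's identity and Lemma~\ref{le:design} give
\[
\sum_{k=1}^n\sum_{j\ge0}P_j\langle Z_{k-j},Z_k\rangle
=\int_{-\pi}^{\pi}\re P(e^{it})\,\|G(e^{it})\|^2\frac{dt}{2\pi}
\ge\frac\lambda2\|H(0)G(0)\|^2=\frac\lambda2\|Z_n\|^2.
\]
Pairing \eqref{eq:loop} with $Z_k$ and summing therefore yields $\frac\lambda2\|Z_n\|^2\le Z_n^*\sum_{k=1}^n\|f_k\|$. We apply this at an index $n\le k$ that attains $Z_k^*$, and obtain
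\begin{equation}\label{eq:Z}
Z_k^*\le\frac2\lambda\cdot4\tau B_{k-1}\le8\tau^4B_{k-1},\qquad
\|Y_k\|=\Big\|\sum_{j\ge0}\rho^jZ_{k-j}\Big\|\le\frac{Z_k^*}{1-\rho}.
\end{equation}

\emph{Growth of the errors.} For $i\le k$, the increment $y_i-y_{i-1}=\rho^iZ_i-(1-\rho^2)\rho^{i-1}Y_{i-1}$ has norm at most $3\rho^{i-1}Z_k^*$. So $\|y_k-y_{k-j}\|\le3j\rho^{k-j}Z_k^*$. Using $\sum_ja_j=1$ and $\tau\ge2$,
\begin{align*}
\|\tilde x_k-y_k\|&\le\sum_{j=1}^\tau|a_j|\big(\|y_{k-j}-y_k\|+\rho^{k-j}\|E_{k-j}\|\big)\\
&\le\rho^{k-1}\big(6\tau(\tau+1)Z_k^*+4B_{k-1}\big)\le73\tau^6\rho^{k-1}B_{k-1}.
\end{align*}
Assumption~\ref{as:gamma} now gives $\rho B_k\le(\rho+73\tau^6\gamma)B_{k-1}$. By \eqref{eq:Z},
\[
\|x_k\|\le\rho^k(\|Y_k\|+\|E_k\|)\le\frac{8\tau^4}{1-\rho}\rho^kB_k\le\frac{8\tau^5}{1-\rho}C_0(\rho+73\tau^6\gamma)^k.\qedhere
\]
\end{proof}

\subsection{Necessary conditions for a given rate}\label{app:necessary}
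In this subsection $a$ is any coefficient vector, $\rate(a)<\rho<1$, and $A$ is the symbol of $a$ at $\rho$. A \emph{multiplier} is a Laurent polynomial
\[
M(w)=1-h(w),\qquad h(w)=\sum_{j\ne0}h_jw^j,\qquad h_j\ge0,\quad h(\rho)<1,\quad h(1/\rho)<1.
\]
Since $t\mapsto h(e^t)$ is convex, $M>0$ on $[\rho,1/\rho]$. The first lemma adapts the duality idea of \cite{KS} to rates.

\begin{lemma}\label{le:mult}
There is a multiplier $M$ with $\re(A\overline M)>0$ on the unit circle.
\end{lemma}
\begin{proof}
Suppose not. The convex set of functions $\re(A\overline M)$ then misses the open cone of positive continuous functions on the circle. By the Hahn--Banach and Riesz theorems, some probability measure $\nu$ satisfies $\int\re(A\overline M)\,d\nu\le0$ for every multiplier. Put $b_j=-\re\int A(w)\bar w^j\,d\nu$ and fix $K\ge1$. Then $\sum_{0<|j|\le K}h_jb_j\le b_0$ whenever $h_j\ge0$, $\sum h_j\rho^j\le1$ and $\sum h_j\rho^{-j}\le1$. Linear programming duality gives $u,v\ge0$ with
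\[
b_j\le u\rho^j+v\rho^{-j}\quad(0<|j|\le K),\qquad u+v\le b_0.
\]
We increase $u$ until $u+v=b_0$.

Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space, and let $x_k=\rho^k\bar w^k$ for $1-\tau\le k\le K$. For $k\ge1$, \eqref{eq:symbol} shows that $s_k:=(1-q)\tilde x_k-x_k=-Ax_k$. Hence, for $1\le i,k\le K$,
\[
\langle s_k,x_i\rangle=\rho^{k+i}b_{k-i}\le u\rho^{2k}+v\rho^{2i},
\]
with equality when $i=k$. On the real span of the $x_k$, which has finite dimension, define
\[
\psi(x)=\max\Big\{0,\ \max_{1\le k\le K}\big(\langle s_k,x\rangle-u\rho^{2k}\big)\Big\}.
\]
This function is convex with $\psi\ge0=\psi(0)$. At $x_i$ the maximum equals $v\rho^{2i}$ and is attained by $k=i$, so $s_i\in\partial\psi(x_i)$. By \eqref{eq:opt}, the $x_k$ form a run of \eqref{eq:main}. Since $\|x_k\|=\rho^k$, we get $W_K\ge\rho^{K+\tau-1}$ for every $K$. This contradicts $\rate(a)<\rho$.
\end{proof}

\begin{remark}
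Replacing $\psi$ by its Moreau envelope with a small parameter changes the first $K$ iterates arbitrarily little. Our lower bounds therefore also hold over differentiable $F$, as in \cite{HS22}.
\end{remark}

For power series, $\succeq$ denotes coefficientwise inequality.

\begin{lemma}\label{le:factor}
We can write $A=(1-\rho w)PR$, where $P$ and $R$ have real coefficients and are analytic on the closed unit disc, $\re P>0$ there, $P(0)=1$ and $R\succeq1$. Moreover,
\[
|A_j|\le2\sum_{i=0}^j\rho^i\quad(j\ge0),\qquad |P_j|\le\frac{2\rho^{j-\tau}}{(1-\rho)^2}\quad(j\ge\tau).
\]
\end{lemma}
\begin{proof}
Take $M=1-h$ from Lemma~\ref{le:mult}. We first recall its Wiener--Hopf factorization. Let $[\cdot]_{\le0}$ keep the nonpositive powers of a Laurent series, and define the other brackets similarly. Since $h(1)<1$, iteration solves
\[
G_-=1+[hG_-]_{\le0},\qquad G_+=1+[hG_+]_{\ge0}
\]
by series with nonnegative summable coefficients. Define polynomials $U,V$ by
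\[
U(w)=MG_-=1-[hG_-]_{>0},\qquad V(1/w)=MG_+=1-[hG_+]_{<0}.
\]
Both have constant term $1$, and their other coefficients are nonpositive. In the identity $U(w)G_+=V(1/w)G_-$, the left side has no negative powers and the right side has no positive powers. So both sides equal a constant $\kappa\ge1$, and $U(w)V(1/w)=\kappa M(w)$. Both factors are positive at $w=1$, and their product is positive on $[\rho,1/\rho]$. Hence $U(1/\rho)>0$ and $V(1/\rho)>0$. In other words,
\[
U=1-\sum_{j\ge1}u_j(\rho w)^j,\qquad V=1-\sum_{j\ge1}v_j(\rho w)^j,\qquad u_j,v_j\ge0,\quad\sum u_j<1,\quad\sum v_j<1.
\]
Neither vanishes for $|w|\le1/\rho$.

Set $P=AV/U$ and $R=U/((1-\rho w)V)$. On the circle $|U|^2\re P=\kappa\re(A\overline M)>0$, so $\re P>0$ on the disc. The series $1/V$ has nonnegative coefficients. So does $U/(1-\rho w)$, whose $n$th coefficient is $\rho^n(1-\sum_{j\le n}u_j)$. Both have constant term $1$, so $R\succeq1$.

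By induction, the $j$th coefficients of $1/U$ and $1/V$ lie in $[0,\rho^j]$. Those of $U/V$ and $V/U$ then lie in $[-\rho^j,\rho^j]$. Since $|P_j|\le2$, the identity $A=P\cdot U/V$ gives the bound on $A_j$. The identity $P=A\cdot V/U$ and $\deg A\le\tau$ then give the bound on $P_j$.
\end{proof}

\begin{fact}[Fej\'er \cite{Fejer}]\label{fa:fejer}
If $c_0+\sum_{j=1}^nc_j\cos jt\ge0$ for all real $t$, then $|c_1|\le2c_0\cos\frac\pi{n+2}$.
\end{fact}

\begin{lemma}\label{le:nec}
The symbol has the following properties.
\begin{enumerate}
\item[(a)] The function $\Lambda(r)=\frac{(1+r)A(r)}{(1-r)(1-\rho r)}$ is nondecreasing on $[0,1)$. It has $\Lambda(0)=1$ and $\Lambda(\rho)=q/(1-\rho)^2$.
\item[(b)] The series $D=\frac{A}{(1-\rho w)(1-w)^2}$ satisfies $D\succeq0$ and $(1+w)^2D\succeq\frac{1+w}{1-w}$.
\item[(c)] For every integer $n\ge0$, $g(\rho)\le(1+t_n)\cos\frac\pi{\tau+n+2}$, where $t_n=\frac{2\rho^{n+1}}{(1-\rho)^3}$.
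\end{enumerate}
\end{lemma}
\begin{proof}
Let $dm=\re P(e^{it})\,dt/2\pi$, a symmetric probability measure on $[-\pi,\pi]$. The Herglotz formula gives
\begin{equation}\label{eq:herglotz}
P(w)=\int\frac{1-w^2}{1-2w\cos t+w^2}\,dm(t),\qquad P_1=2\int\cos t\,dm(t).
\end{equation}

(a) We have $\Lambda(r)=R(r)\int\big(1-\frac{2r(1+\cos t)}{(1+r)^2}\big)^{-1}dm(t)$. Both factors are positive and nondecreasing.

(b) We have $D=R\int J_t\,dm(t)$, where
\[
J_t(w)=\frac{1+w}{(1-w)(1-2w\cos t+w^2)}=\sum_{n\ge0}\frac{\sin^2((n+1)t/2)}{\sin^2(t/2)}\,w^n\succeq0.
\]
Also $(1+w)^2J_t=\frac{1+w}{1-w}+2(1+\cos t)wJ_t\succeq\frac{1+w}{1-w}$. Both claims now follow from $R\succeq1$.

(c) By $R(\rho)\ge1$, \eqref{eq:herglotz} and Jensen's inequality,
\[
q=A(\rho)\ge(1-\rho^2)P(\rho)\ge\frac{(1-\rho^2)^2}{1-\rho P_1+\rho^2}.
\]
This says $g(\rho)\le-P_1/2$. Lemma~\ref{le:factor} gives $\sum_{j>\tau+n}|P_j|\le t_n$, so $1+t_n+\sum_{j=1}^{\tau+n}P_j\cos jt\ge0$. Now apply Fact~\ref{fa:fejer}.
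\end{proof}

\subsection{Lower bounds}\label{app:lower}
The small-step regime needs one more lemma. It provides a test at roots of unity that excludes any limiting symbol with too good a rate.

\begin{lemma}\label{le:cycle}
Let $\tau\ge3$ and $c=\cos(\pi/\tau)$. Let $p$ be a real polynomial of degree at most $\tau-2$ with $p(0)=1$, and put $D=p/(1-w)$ and $\sigma=(1+c)p(1)$. Suppose that
\[
0<\sigma<1,\qquad p(1)+2p'(1)\ge0,\qquad D\succeq0,\qquad(1+w)^2D\succeq\frac{1+w}{1-w}.
\]
Then there are $N\ge2$ and a nonnegative measure $\nu$ on the $N$th roots of unity other than $1$ such that
\begin{equation}\label{eq:cycle}
\re\int(1-w)^2p(w)(\bar w^j-1)\,d\nu>0\qquad\text{for all }j\not\equiv0\pmod N.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: coefficient estimates.} Let $\eta(w)=(1+2cw+w^2)p(w)=\sum_{i=0}^\tau\eta_iw^i$. Then $\eta(1)=2\sigma$ and $\eta'(1)=2(1+c)(p(1)+p'(1))\ge\sigma$. Put $T_n=\sum_i(n-i)_+\eta_i$, so that $T_0=0$. With $D_n=0$ for $n<0$,
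\begin{equation}\label{eq:incr}
T_{n+1}-T_n=\sum_{i\le n}\eta_i=D_n+2cD_{n-1}+D_{n-2}\ge1\qquad(n\ge0).
\end{equation}
Indeed, the value is $1$ for $n=0$, and for $n\ge1$ it is at least $c(D_n+2D_{n-1}+D_{n-2})\ge2c\ge1$.

The partial sums $\Sigma_n=\sum_{i\le n}D_i$ are nonnegative and nondecreasing. So for $n\ge1$,
\[
T_n=\Sigma_{n-1}+2c\Sigma_{n-2}+\Sigma_{n-3}\ge\frac{1+2c}3(\Sigma_{n-1}+2\Sigma_{n-2}+\Sigma_{n-3})\ge\frac{1+2c}3(2n-1).
\]
The number $\frac23(1-c)(2\tau-3)$ equals $1$ for $\tau=3$. For $\tau\ge5$ it is at most $\frac{\pi^2(2\tau-3)}{3\tau^2}\le\frac{7\pi^2}{75}<1$. Hence
\begin{equation}\label{eq:T}
T_n\ge2n-2\qquad(\tau\text{ odd},\ 1\le n\le\tau-1).
\end{equation}

\emph{Step 2: nodes and weights.} For $w=e^{it}$ and $j\in\mathbb Z$, let
\[
\omega(w)=\frac{w+2c+\bar w}{|1-w|^4},\qquad
\Delta_j(w)=\frac{1-\cos jt}{|1-w|^2}=\frac12\sum_{l\in\mathbb Z}(|j|-|l|)_+w^l.
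\]
Since $(1-w)^2=-w|1-w|^2$, for $w\ne1$ we have
\begin{equation}\label{eq:Phi}
\Phi_j(w):=\omega(w)\re\big[(1-w)^2p(w)(\bar w^j-1)\big]
=\frac{\re[\eta(w)(1-\bar w^j)]}{|1-w|^2}
=\sum_i\eta_i\big(\Delta_{j-i}(w)-\Delta_i(w)\big).
\end{equation}
The last expression extends $\Phi_j$ continuously to $w=1$.

Let $\Omega=\{w:(-w)^\tau=-1\}$. Each of its points has $\re w\ge-c$, so $\omega\ge0$ on $\Omega\setminus\{1\}$. Write $\Gamma_j$ and $K_j$ for the averages of $\Phi_j$ and $\Delta_j$ over $\Omega$. The average of $w^l$ vanishes unless $\tau$ divides $l$, so $K_j=|j|/2$ for $|j|\le\tau$. Therefore
\[
\Gamma_j=\tfrac12\sum_i\eta_i(|j-i|-i)=T_j-j\sigma\qquad(0\le j\le\tau).
\]
By \eqref{eq:incr} and $\sigma<1$,
\begin{equation}\label{eq:mono}
0=\Gamma_0<\Gamma_1<\dots<\Gamma_\tau.
\end{equation}

\emph{Step 3: even $\tau$.} Here $w^\tau=-1$ on $\Omega$, so $1\notin\Omega$ and $\Gamma_{j+\tau}=\Gamma_\tau-\Gamma_j$. By \eqref{eq:mono}, $\Gamma_j>0$ for $0<j<2\tau$. Take $N=2\tau$, and give each $w\in\Omega$ the mass $\omega(w)/\tau$. The left side of \eqref{eq:cycle} is then $\Gamma_j$.

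\emph{Step 4: odd $\tau$.} Now $\Omega$ consists of the $\tau$th roots of unity. We first show that $\Gamma_j>0$ for every integer $j\ne0$. The sequence $K_j=\frac12\sum_l(|j|-\tau|l|)_+$ is the piecewise linear interpolant of $j^2/(2\tau)$ at the multiples of $\tau$. So $K_{j+\tau}-K_j=j+\tau/2$, and
\begin{equation}\label{eq:shift}
\Gamma_{j+\tau}-\Gamma_j=(2j+\tau)\sigma-\eta'(1)\qquad(j\in\mathbb Z).
\end{equation}
The right side equals $\Gamma_\tau+2j\sigma$, which is positive for $j\ge0$. With \eqref{eq:mono} this gives $\Gamma_j>0$ for all $j>0$. For $1\le j\le\tau$ and $n=\tau-j$, \eqref{eq:shift} and $\eta'(1)\ge\sigma$ give
\[
\Gamma_{-j}=T_n-(2n-j)\sigma+\eta'(1)\ge T_n-(2n-2)\sigma.
\]
The last expression is $2\sigma>0$ if $n=0$. If $n\ge1$, it is at least $(1-\sigma)T_n>0$ by \eqref{eq:T}. For $j>\tau$, \eqref{eq:shift} gives $\Gamma_{-j}>\Gamma_{-(j-\tau)}$, and induction proves the claim.

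The node $1$ has infinite weight, so we move it. Let $N$ be a large multiple of $\tau$, and replace the node $1$ by $w_N=e^{2\pi i/N}$. Give each node $w$ the mass $\omega(w)/\tau$. The left side of \eqref{eq:cycle} becomes
\[
\Gamma_j^{(N)}=\frac1\tau\Big(\Phi_j(w_N)+\sum_{w\in\Omega\setminus\{1\}}\Phi_j(w)\Big).
\]
The sum over $\Omega\setminus\{1\}$ is bounded in $j$ and does not depend on $N$. Choose $C$ with $|\eta(w)-2\sigma|\le C|1-w|$ on the circle. For $|j|\le N/2$, the middle expression in \eqref{eq:Phi} gives
\[
\Phi_j(w_N)\ge\sigma\frac{\sin^2(\pi j/N)}{\sin^2(\pi/N)}-C|j|\ge\frac{4\sigma}{\pi^2}j^2-C|j|.
\]
So there is $j_0$, independent of $N$, with $\Gamma_j^{(N)}>0$ for $j_0<|j|\le N/2$. For each of the finitely many $j$ with $0<|j|\le j_0$, we have $\Gamma_j^{(N)}\to\Gamma_j>0$ as $N\to\infty$. Thus \eqref{eq:cycle} holds for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
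Theorem~\ref{th:exact} gives $\rho_\tau^*\le\rho_\tau$. For every $\rho\in(\rho_\tau^*,1)$ some $a$ has $\rate(a)<\rho$, so Lemma~\ref{le:nec} applies. Part (a) gives $q\ge(1-\rho)^2$, and hence $\rho_\tau^*\ge1-\sqrt q$. On $(0,1)$,
\[
2g'(\rho)=-\Big(\frac1q-1\Big)\rho^{-2}-\frac2q-1+\frac{3\rho^2}q<0.
\]
Combining this with Lemma~\ref{le:rho}, and letting $\rho\downarrow\rho_\tau^*$ in part (c), we obtain for every $n\ge0$
\begin{equation}\label{eq:sandwich}
\cos\frac\pi\tau<\cos\phi_\tau(\rho_\tau)=g(\rho_\tau)\le g(\rho_\tau^*)\le\Big(1+\frac{2(1-q)^{n+1}}{q^3}\Big)\cos\frac\pi{\tau+n+2}.
\end{equation}
Here we bounded $t_n$ using $\rho_\tau^*\le1-q$.

\emph{Large steps.} As $\eps\to\infty$, both rates tend to $0$, and \eqref{eq:phi} gives $\phi_\tau(\rho_\tau)\to\pi/(\tau+2)$. By \eqref{eq:sandwich} with $n=0$, $g(\rho)\to\cos\frac\pi{\tau+2}$ for both rates. The claim follows because $g(\rho)=\frac1{2\eps\rho}+O(\rho)$ for $\eps\ge1$.

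\emph{Long memory.} With $n=\lfloor\sqrt\tau\rfloor$, \eqref{eq:sandwich} gives $1-g(\rho)\sim\pi^2/(2\tau^2)$ for both rates. The identity
\[
g(\rho)-1=\frac{(1+\rho)^2}{2\rho}\Big(\frac{(1-\rho)^2}q-1\Big)
\]
shows that $g(1-\sqrt q)=1$ and $g'(1-\sqrt q)=-\frac{(2-\sqrt q)^2}{\sqrt q(1-\sqrt q)}$. Inverting $g$ gives the claim. In particular $\rho_\tau^*>1-\sqrt q$ for large $\tau$. Since $\rho_\tau^*$ is nonincreasing in $\tau$, this holds for all $\tau$.

\emph{Small steps.} By Lemma~\ref{le:rho} and $q\sim\eps$, it suffices to show that
\[
\limsup_{q\to0}\frac{1-\rho_\tau^*}{\sqrt q}\le\cos\frac\pi{2\tau}.
\]
Suppose this fails. Then there are $\beta>\cos\frac\pi{2\tau}$, a sequence $q_n\to0$, and coefficient vectors whose rates at $q_n$ are below $r_n=1-\beta\sqrt{q_n}$. Let $A^{(n)}$ be their symbols at $r_n$. By Lemma~\ref{le:factor} the coefficients of $A^{(n)}$ are bounded by $2(\tau+1)$. After passing to a subsequence, $A^{(n)}$ converges to a polynomial $A^{(\infty)}$ of degree at most $\tau$.

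Each fixed $r<1$ is eventually below $r_n$. So Lemma~\ref{le:nec}(a) shows that $(1+r)A^{(\infty)}(r)/(1-r)^2$ is nondecreasing on $[0,1)$, with values in $[1,\beta^{-2}]$. Hence $A^{(\infty)}=(1-w)^2p$, where $\deg p\le\tau-2$ and
\[
p(0)=1,\qquad1\le2p(1)\le\beta^{-2},\qquad p(1)+2p'(1)\ge0.
\]
With $c=\cos(\pi/\tau)$ we have $\beta^2>(1+c)/2$, so $\sigma=(1+c)p(1)$ lies in $(0,1)$. For $\tau=2$ this is impossible, since then $p=1$ and $c=0$.

For $\tau\ge3$, the inequalities of Lemma~\ref{le:nec}(b) pass to the limit, so Lemma~\ref{le:cycle} provides $N$ and $\nu$. Condition \eqref{eq:cycle} consists of $N-1$ strict inequalities. Thus, for $A=A^{(n)}$ with $n$ large,
\[
I_j:=\re\int A(w)(\bar w^j-1)\,d\nu\ge0\qquad\text{for all }j\in\mathbb Z,
\]
with strict inequality unless $N$ divides $j$. On the support of $\nu$ we have $\sum_{j=0}^{N-1}\bar w^j=0$, so summing over $0\le j<N$ gives $\re\int A\,d\nu<0$. Every multiplier can be written as $M=M(1)+\sum_jh_j(1-w^j)$ with $M(1)>0$. Therefore
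\[
\int\re(A\overline M)\,d\nu=M(1)\re\int A\,d\nu-\sum_jh_jI_j<0
\]
for every multiplier, which contradicts Lemma~\ref{le:mult}.
\end{proof}

\end{document}
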